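# Mortality as Discounting: Two-Sided Regret Bounds for Mortal Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mortal bandit, $k$ arms are alive at a time, and each arm that dies is replaced by a fresh draw from a known prior. We compare its optimal regret per step with $\rho(k)$, the optimal normalized regret of the classical $k$-armed bandit with discount factor $1-1/L$. Deaths are assumed independent of payoffs and pulls.

If arms die at average rate at most $1/L$, an index algorithm has regret $O(\rho(\lceil k/2\rceil+1))$ over any horizon $T\ge L$, for every prior and every form of feedback. If expected remaining lifetimes are at most $L$ and the payoff density is log-concave, every algorithm has regret $\Omega(\rho(k))$. Both constants are absolute. When, in addition, rewards are deterministic, Bernoulli, Poisson or Gaussian and the prior has a power-law upper tail, the bounds match up to a factor depending only on the prior, uniformly in $k$ and $L$.

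## 1 Introduction

An advertising system chooses among ads that keep expiring and being replaced. Chakrabarti, Kumar, Radlinski and Upfal [3] introduced mortal bandits to model this. They found the optimal reward when fresh arms are unlimited and one pull reveals an arm's payoff, and they gave an approximation for noisy rewards. They also proposed, as a heuristic, running a classical bandit algorithm in epochs.

With finitely many arms the problem is a restless bandit: arms change while idle, and Gittins's theorem does not apply. This leaves two basic questions. How much regret does mortality force? Can a classical algorithm attain it?

We answer both by comparison with a classical bandit whose horizon is one lifetime. Let $R_T^*$ be the optimal regret per step against the best living arm. Let $\rho(k)$ be the optimal normalized regret for $k$ immortal arms with discount factor $1-1/L$. Consider geometric lifetimes of mean $L$, or any other death process satisfying conditions (D1) and (D2) below, and a horizon $T\ge L$. We prove the following.

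1. For every log-concave payoff density and every form of feedback,
$$\rho(k)/800\ \le\ R_T^*\ \le\ 216\,\rho(\lceil k/2\rceil+1).$$
The upper bound holds for all priors and comes from an explicit index algorithm (Theorems 5 and 6).

2. For the four reward families above and log-concave priors with a power-law upper tail, such as the uniform prior, $R_T^*=\Theta(\rho(k))$. The algorithm's regret is then within a factor of optimal that depends only on the prior (Theorem 9).

3. For log-concave priors and arbitrary feedback, the algorithm is within a factor $O(\min\{k,\log(2/\rho(k))\})$ of optimal. The optimum itself can exceed $\rho(k)$ by this factor (Corollary 7 and Proposition 10).

In the setting of item 2, only the mean lifetime matters, up to constants. It makes no difference whether arms die together, in rotation or independently. The obvious reduction, restarting after each death, loses a factor of $k$ in its bound.

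## 2 The mortal model and its classical counterpart

**Arms.** An arm is a random *tape* $(\mu,Y_0,Y_1,\dots)$. The payoff $\mu\in[0,1]$ is the mean reward of each pull and has distribution function $F$. The signal $Y_0$ is shown at birth, and $Y_n$ is shown at the $n$th pull. The joint law of the tape is known and otherwise arbitrary. Tapes of different arms are i.i.d.

The deterministic model of [3] has $Y_1=\mu$, and its stochastic model has conditionally i.i.d. Bernoulli$(\mu)$ signals. In both, $Y_0$ is empty.

**Deaths.** There are $k\ge2$ living arms at every step, the first $k$ being born at step 1. Between steps, some arms die and are replaced at once. The algorithm sees deaths when they occur. The schedule of deaths is independent of the tapes and of the algorithm's random bits.

Fix $L\ge2$, and put $p=1/L$ and $\beta=1-p$. We use two conditions.

- **(D1)** For every $T$, the expected number of deaths before step $T$ is at most $kT/L$.
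- **(D2)** Given the schedule up to any step, each living arm has an expected number of later steps of life at most $L$.

Both hold for the timed death of [3], in which each arm dies independently with probability $p$ after each step. Both also hold when the $k$ positions follow independent stationary renewal processes whose lifetime law has mean $L$ and nondecreasing hazard rate. This includes fixed lifetimes.

**Regret.** Let $I_t$ be the arm pulled at step $t$, and $M_t$ the largest living payoff. Put
$$\Delta_t=M_t-\mu_{I_t},\qquad R_T=\frac1T\sum_{t=1}^T E\Delta_t .$$
Let $R_T^*$ be the infimum of $R_T$ over all algorithms.

**The classical problem.** Here no arm dies, and step $t$ has weight $p\beta^{t-1}$. Let $\rho(k)$ be the least expected weighted regret with $k$ arms.

For integer $L$, this is equivalent to the optimal Bayes regret $B(k,L)$ over $L$ undiscounted steps:
$$B(k,L)/(eL)\le\rho(k)\le 2B(k,L)/L .$$
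The first inequality holds because $\beta^{L-1}\ge1/e$. For the second, run the optimal $L$-step policy and then commit to the arm it pulled at a uniformly random step.

An *index rule* is a sequence $c_0\ge c_1\ge\cdots$, where $c_n$ is a function of $Y_0,\dots,Y_n$. In the classical problem, an arm pulled $n$ times has index $c_n$, and the rule pulls an arm of largest index. The *Gittins rule* is $c_n=\min_{j\le n}g_j$, where
$$g_n=\operatorname*{ess\,sup}_{\tau>n}\frac{E[\mu\sum_{j=n}^{\tau-1}\beta^j\mid Y_0,\dots,Y_n]}{E[\sum_{j=n}^{\tau-1}\beta^j\mid Y_0,\dots,Y_n]}$$
and $\tau$ ranges over stopping times of the signals.

**Theorem 1** (Index theorem [6, 16, 15]; for general filtrations, [5]). *Consider the classical problem with finitely many independent arms, not necessarily identically distributed. The Gittins rule, with ties broken in any fixed order, is optimal. Its value is $E\sum_t p\beta^{t-1}C_t$, where $C_t$ is the largest current index at step $t$. An arm of known payoff $\lambda$ has constant index $\lambda$.*

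We record some consequences. For the Gittins rule, let
$$\tau(\lambda)=\inf\{n:c_n\le\lambda\},\qquad \Phi(\lambda)=E\beta^{\tau(\lambda)} .$$
Then $\Phi$ is the distribution function of $G=c_N$, where $N$ is independent of the tape and $P(N\ge n)=\beta^n$.

The steps with $C_t\le\lambda$ have total weight $\beta^{\sum_i\tau_i(\lambda)}$. So the optimal value is $E\max_iG_i$, for independent copies $G_i$ of $G$. With an additional known arm $\lambda$, it is $E\max(\lambda,\max_iG_i)$. In particular, $EG=E\mu$ and
$$\rho(k)=\int_0^1(\Phi^k-F^k).\tag{1}$$
The optimal regret with one unknown arm and a known arm $\lambda$ is
$$r(\lambda)=E(\mu-\lambda)^+-E(G-\lambda)^+=\int_\lambda^\infty(\Phi-F)\ \ge0,\qquad r(0)=0.\tag{2}$$
Finally, let $D(u)=\int_u^1(F^{-1}-\Phi^{-1})$. Then
$$\rho(k)=k(k-1)\int_0^1D(u)u^{k-2}\,du,\qquad 0\le D(u)\le r(\Phi^{-1}(u)).\tag{3}$$
The identity follows by integrating $\int_0^1(F^{-1}-\Phi^{-1})ku^{k-1}du$ by parts. The inequalities follow from (2) and the formula
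$$\int_u^1F^{-1}=\min_\lambda\,[\lambda(1-u)+E(\mu-\lambda)^+],$$
whose minimum is attained at $F^{-1}(u)$, together with the same formula for $G$.

## 3 Lower bound on mortal regret

The idea is to let a classical learner replay the past of a mortal algorithm. The arms that survive to step $t$ are real, and all others are simulated at no cost. After the replay, the learner commits to the choice made at step $t$.

The replay is cheap because few past pulls fall on surviving arms. Precisely, let $Z_s\ge0$ be determined by the tapes, the random bits and the schedule up to step $s$. Summing first over $t$ and using (D2) gives
$$\sum_{t=1}^T p\,E\sum_{s<t}Z_s\mathbf 1\{I_s\text{ is alive at }t\}\ \le\ \sum_{s=1}^TEZ_s.\tag{4}$$

We apply this first to one arm and then to all $k$. For continuous $F$, define
$$\Lambda=k\,E\,r\big(\max(\mu_1,\dots,\mu_{k-1})\big)=\int r\;d(kF^{k-1}).$$

**Lemma 2.** *Assume (D2) and that $F$ is continuous. Every algorithm satisfies $\Lambda\le6R_T$ for every $T$.*

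*Proof.* Fix $t$ and number the arms alive at $t$ from $1$ to $k$. Let $N_i$ count the pulls of arm $i$ before step $t$. Let $\lambda_i$ be the best payoff among the other $k-1$ arms. Let $E_i$ be the event that the arm attaining $\lambda_i$ was born no later than arm $i$.

Condition on the schedule, the random bits and every tape except that of $i$. This fixes $\lambda_i$ and $E_i$. A classical learner holding arm $i$ and a known arm $\lambda_i$ can simulate the mortal algorithm up to step $t$ using $N_i$ real pulls. It then plays arm $i$ forever if $I_t=i$, and the known arm forever otherwise.

Each replay step has weight at most $p$, and the remaining steps have total weight at most 1. Hence $r(\lambda_i)$ is at most the conditional expectation of
$$pN_i(\lambda_i-\mu_i)^++(\lambda_i-\mu_i)^+\mathbf 1\{I_t=i\}+(\mu_i-\lambda_i)^+\mathbf 1\{I_t\ne i\}.$$

Multiply by $\mathbf 1_{E_i}$ and sum over $i$. The second and third terms each sum to at most $\Delta_t$. On $E_i$, an arm of payoff $\lambda_i$ was alive at every earlier pull of $i$, so each such pull had regret at least $(\lambda_i-\mu_i)^+$. Therefore
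$$\sum_iE[\mathbf 1_{E_i}r(\lambda_i)]\le p\,E\sum_{s<t}\Delta_s\mathbf 1\{I_s\text{ is alive at }t\}+2E\Delta_t .$$

Given the schedule, the arm attaining $\lambda_i$ is uniform among the other $k-1$ arms and independent of the value $\lambda_i$. In each pair of arms, at least one was born no later than the other. So the left side is at least $\Lambda/2$. Average over $t$ and apply (4). □

**Lemma 3.** *Assume (D2). For every algorithm, every $T$ and every $\theta\in[0,1]$,*
$$\int_0^\theta\Phi^k\le2R_T+2\int_0^\theta F^k.$$

*Proof.* The left side equals $E(\theta-\max_iG_i)^+$, the gain from adding a known arm $\theta$ to the classical problem. Run the Gittins rule for the enlarged problem, with the known arm winning ties. Once it selects the known arm, it stays there.

We replace this final phase by a replay that does not use the known arm. Fix $t$, sample a schedule, and identify the $k$ real arms with those alive at step $t$. Sample all other tapes and the random bits, and simulate the mortal algorithm from step 1. When it pulls a real arm, pull that arm and pass on the first signal of its tape that the simulation has not yet read. On reaching step $t$, commit to $I_t$.

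The simulation reads every tape from its beginning. It is therefore defined whether or not the final phase is reached, and it has the law of the mortal process. With $Z_s=(\theta-\mu_{I_s})^+$, the weighted reward lost by the replacement is at most
$$p\sum_{s<t}Z_s\mathbf 1\{I_s\text{ is alive at }t\}+Z_t .$$
The expectation of this quantity thus bounds the gain from the known arm. Average over $t$, apply (4), and use $Z_t\le\Delta_t+(\theta-M_t)^+$. □

To combine the lemmas we need a shape condition. For $\kappa\ge1$, call $F$ **$\kappa$-regular** if it is supported on an interval $[a,b]$ and has a positive density $f$ on $(a,b)$ such that, for $a<x\le y<b$,
$$\frac{f(y)}{F(y)}\le\kappa\frac{f(x)}{F(x)},\qquad \frac{f(x)}{1-F(x)}\le\kappa\frac{f(y)}{1-F(y)}.$$
The case $\kappa=1$ is bi-log-concavity [4], which holds for every log-concave density. A density whose ratio to a log-concave density varies by a factor at most $\gamma$ is $\gamma^2$-regular.

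For regular $F$, (2) forces $G\in[a,b]$ almost surely and $r(b)=0$. We will also use the following elementary fact. If $f\le B$ on $(x,y)$, then
$$\min\Big\{\int_x^y(F(y)-F),\ \int_x^y(F-F(x))\Big\}\ge\frac{(F(y)-F(x))^2}{2B}.\tag{5}$$
Write $q=1+1/k$.

**Lemma 4.** *Let $F$ be $\kappa$-regular. If $\lambda\in(a,b)$ and $\Phi(\lambda)\le qF(\lambda)$, then*
$$(\Phi(\lambda)-F(\lambda))^2\le2e\kappa^3f(\lambda)\,r(\lambda).$$

*Proof.* Put $S=1-F$, $h=f(\lambda)/S(\lambda)$ and $v=\lambda-1/(\kappa h)$. The hazard rate is at most $\kappa h$ to the left of $\lambda$, and at least $h/\kappa$ on $(\lambda,b)$. By (2),
$$\frac{1-\Phi(\lambda)}{\kappa h}\le E(G-v)^+\le\int_v^\infty S\le S(\lambda)\Big(\frac{e-1}{\kappa h}+\frac\kappa h\Big).$$
Thus $1-\Phi(\lambda)\le e\kappa^2S(\lambda)$.

Choose $\lambda'\in[a,b]$ with $F(\lambda')=\Phi(\lambda)$. We use $r(\lambda')\ge0$ and the monotonicity of $\Phi$.

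- If $\lambda'\ge\lambda$, then $r(\lambda)\ge\int_\lambda^{\lambda'}(F(\lambda')-F)$. On this interval, $f\le\kappa qf(\lambda)$.
- If $\lambda'<\lambda$, then $r(\lambda)\ge\int_{\lambda'}^\lambda(F-F(\lambda'))$. On this interval, $f\le\kappa f(\lambda)S(\lambda')/S(\lambda)\le e\kappa^3f(\lambda)$.

In both cases (5) gives the claim. □

**Theorem 5.** *Assume (D2) and that $F$ is $\kappa$-regular. For every form of feedback, every $k\ge2$ and every $T\ge1$,*
$$R_T^*\ge\frac{\rho(k)}{800\,\kappa^3}.$$

*Proof.* Fix an algorithm. We split the integral (1) at
$$\theta=\sup\big(\{a\}\cup\{\lambda:\Phi(\lambda)>qF(\lambda)\}\big)<b,$$
and put $u=F(\theta)$. The proof has three parts: (a) two estimates at $\theta$, (b) the integral above $\theta$, and (c) the integral below it.

(a) We claim that
$$ku^{k-1}r(\theta)\le76\kappa^2\Lambda,\qquad\int_0^\theta F^k\le48\kappa^2\Lambda.\tag{6}$$
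Both are trivial if $\theta=a$. Otherwise $\Phi(\theta)\ge qu$, because $\Phi$ is nondecreasing and $F$ is continuous. In particular, $1-u\ge u/k$.

Define $\theta_1,\theta_2\in[a,b]$ by $F(\theta_1)=u+u/(2k)$ and $F(\theta_2)=qu$. Put
$$\eta=\frac{u^2}{k^2f(\theta)},\qquad r_*=\min_{[\theta,\theta_1]}r .$$
On $(\theta,\theta_2)$ we have $f\le\kappa qf(\theta)$ and $\Phi\ge qu$. So for $\lambda\in[\theta,\theta_1]$, (5) gives
$$r(\lambda)\ge\int_\lambda^{\theta_2}(qu-F)\ge\frac{\eta}{8\kappa q}.$$
Since $q\le3/2$, this yields $\eta\le12\kappa r_*$.

On $[\theta,\theta_1]$ we have $1-F\ge(1-u)/2$, and hence $f\ge f(\theta)/(2\kappa)$. It follows that $\theta_1-\theta\le\kappa u/(kf(\theta))$. Also $\Phi-F\le F/k\le qu/k$ on $(\theta,\theta_1]$. Therefore
$$r(\theta)\le r_*+\kappa q\eta\le19\kappa^2r_* .$$

Restricting the integral defining $\Lambda$ to $[\theta,\theta_1]$ gives
$$\Lambda\ge r_*\,k(k-1)u^{k-2}\frac u{2k}\ge\frac14ku^{k-1}r_* .$$
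This proves the first bound in (6). For the second, note that $F/f\le\kappa u/f(\theta)$ on $(a,\theta)$. Hence
$$\int_0^\theta F^k\le\frac{\kappa u^{k+1}}{kf(\theta)}=\kappa ku^{k-1}\eta\le48\kappa^2\Lambda .$$

(b) On $(\theta,b)$ we have $\Phi\le qF$. Since $q^{k-2}\le e$, Taylor's theorem and Lemma 4 give
$$\Phi^k-F^k\le kF^{k-1}(\Phi-F)+e^2\kappa^3k(k-1)F^{k-2}f\,r .$$
Now $\Phi-F=-r'$ almost everywhere. Integrating by parts and using (6),
$$\int_\theta^1(\Phi^k-F^k)\le ku^{k-1}r(\theta)+(1+e^2\kappa^3)\Lambda\le85\kappa^3\Lambda .$$

(c) By Lemma 3 and (6),
$$\int_0^\theta(\Phi^k-F^k)\le2R_T+48\kappa^2\Lambda.$$

Adding (b) and (c) and applying Lemma 2, we get $\rho(k)\le2R_T+133\kappa^3\Lambda\le800\kappa^3R_T$. □

## 4 An index algorithm for mortal arms

The algorithm takes an index rule $c$ and an integer $d$ with $1\le d\le k/2$.

> **Algorithm Rewind$(c,d)$**
>
> 1. At birth, give each arm $i$ a counter $n_i=0$ and an independent uniform tie-breaker $U_i$.
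> 2. At each step, pull the living arm with lexicographically largest $(c^i_{n_i},U_i)$. Store the signal and increase $n_i$ by one.
> 3. Begin a new epoch once the current epoch has lasted $\lceil L\rceil$ steps, or once at least $d$ deaths have occurred since its first step. On beginning an epoch, reset all counters to zero.

The index $c^i_n$ is always computed from the stored signals $Y_0,\dots,Y_n$ of arm $i$. These are available because a counter never exceeds the arm's total number of pulls. New arms compete from the moment they are born.

### 4.1 Arbitrary feedback

Let $\rho_c(m)$ be the weighted regret of rule $c$ in the classical $m$-armed problem, with the same tie-breakers. For the Gittins rule, $\rho_c=\rho$. Write $k'=\lceil k/2\rceil+1$.

**Theorem 6.** *Assume (D1) and $T\ge L$. For every law of the tape and every index rule $c$, Rewind$(c,d)$ satisfies*
$$R_T\le72\,\frac kd\,\rho_c(k-d+1).$$
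*In particular, $d=\lfloor k/2\rfloor$ gives $R_T\le216\,\rho_c(k')$.*

*Proof.* Condition on the schedule, which determines the epochs, and fix one epoch. Let $m=k-d+1$. At least $m$ arms live throughout the epoch, and the number $N$ of arms that appear in it is at most $k+d-1$.

Fix one of these $N$ arms, $i$, and a counter value $n$. Arm $i$ is pulled with counter $n$ at most once in the epoch. Let $\Delta_{i,n}$ be the regret of that pull, or zero if it does not occur. Choose a set $P$ of $m-1$ other arms that live throughout the epoch. Let $O$ consist of the remaining $N-m$ arms other than $i$.

Condition also on the tape and tie-breaker of $i$. For $j\ne i$, define
$$\tau_j=\#\{l\ge0:(c^j_l,U_j)>(c^i_n,U_i)\},\qquad w_j=\beta^{\tau_j},\qquad h_j=(\mu_j-\mu_i)^+ .$$
The pairs $(w_j,h_j)$ are i.i.d.

When the pull occurs, every other living arm $j$ has counter at least $\tau_j$. This applies to the arms of $P$, and to the best living arm if the regret is positive. The counters sum to at most $L$, and $\beta^L\ge1/4$. Hence
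$$\Delta_{i,n}\le4\beta^n\prod_{j\in P}w_j\cdot\max\Big\{\max_{j\in P}h_j,\ \max_{j\in O}w_jh_j\Big\}.$$

Introduce conditionally independent marks $\xi_j\sim\text{Bernoulli}(w_j)$. By Jensen's inequality,
$$E\Delta_{i,n}\le4\beta^nE\Big[\prod_{j\in P}\xi_j\cdot\max_{j\ne i}\xi_jh_j\Big].$$

Let $\bar w=Ew_j$. We may assume $\bar w>0$, since otherwise the right side vanishes. Let $\tilde h_1,\tilde h_2,\dots$ be i.i.d. with the law of $h_j$ given $\xi_j=1$. The law of $\xi_jh_j$ is a mixture of this law and a point mass at zero, so it is stochastically smaller. The last expectation is therefore at most
$$\bar w^{m-1}E\max_{l\le N-1}\tilde h_l\le\frac{N-1}{m-1}\,\bar w^{m-1}E\max_{l\le m-1}\tilde h_l=\frac{N-1}{m-1}\,E\Big[\prod_{j\in P}w_j\cdot\max_{j\in P}h_j\Big].$$
The inequality holds because a random set of $m-1$ of the $N-1$ variables contains the largest with probability at least $(m-1)/(N-1)$.

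Now consider the classical problem on $P\cup\{i\}$. There, pull number $n+1$ of arm $i$ occurs at step $1+n+\sum_{j\in P}\tau_j$, if this is finite, and has regret $\max_{j\in P}h_j$. Averaging over the tape and tie-breaker of $i$ and using symmetry,
$$\sum_{n\ge0}E\Big[\beta^n\prod_{j\in P}w_j\cdot\max_{j\in P}h_j\Big]=\frac{L\rho_c(m)}m .$$
Summing over $i$, the expected regret of the epoch is at most
$$4\,\frac{N(N-1)}{m(m-1)}\,L\rho_c(m)\le36L\rho_c(m).$$

By (D1), the expected number of epochs is at most $1+T/L+kT/(dL)\le2kT/(dL)$. This proves the first claim. The second follows from $k/\lfloor k/2\rfloor\le3$. □

**Corollary 7.** *Assume (D1) and $T\ge L$. With the Gittins rule and a suitable $d$, Rewind satisfies*
$$R_T\le\rho(k)\cdot\min\{72k,\ 600\ln(11/\rho(k))\}.$$
*If also (D2) holds and $F$ is $\kappa$-regular, its regret is within a factor $O(\kappa^3\min\{k,\log(2/\rho(k))\})$ of $R_T^*$.*

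*Proof.* Taking $d=1$ gives the first term and handles the case $\rho(k)=0$. Otherwise put
$$K=\lfloor k/2\rfloor,\qquad \ell=\ln(4/\rho(k)),\qquad d=1+\lfloor(K-1)/\ell\rfloor.$$
Then $d\le K\le d(1+\ell)$, so $k/d\le3(1+\ell)$. Also $k-d+1=(1-s)k+sk'$ for some $s\in[0,1/\ell]$.

By (3) and Hölder's inequality, $\rho(j)/(j(j-1))$ is log-convex in $j$. At $j=k'$ it is at most $4/(k(k-1))$. Hence
$$\rho(k-d+1)\le\rho(k)^{1-s}4^s\le e\rho(k).$$
Apply Theorem 6, and then Theorem 5 for the last claim. □

If $Y_0$ is empty, the first step alone gives $\rho(k)\ge E(\mu_1-\mu_2)^+/L$. For a fixed regular prior, the factor in Corollary 7 is then $O(\log L)$.

### 4.2 Standard rewards

Call the feedback **standard** if $Y_0$ is empty and, given $\mu$, the later signals are i.i.d. from one of the following: the point mass at $\mu$, Bernoulli$(\mu)$, Poisson$(\mu)$, or $N(\mu,\sigma^2)$ with fixed $\sigma$.

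Let $b$ be the top of the support of $F$, and put $X=b-\mu$. Say that $F$ has a **power-law upper tail** if $X$ has a density $g$ such that, for some $\alpha,c_1,c_2>0$ and $x_0\in(0,1]$,
$$g(x)\le c_2x^{\alpha-1}\quad(x>0),\qquad g(x)\ge c_1x^{\alpha-1}\quad(0<x\le x_0).$$

**Lemma 8.** *Suppose the feedback is standard and $F$ has a power-law upper tail. Then $\rho(k')\le C_F\,\rho(k)$, where $C_F$ depends only on $F$.*

*Proof.* In this proof, $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line.

*Rescaling.* For $K\ge1$, a signal with mean $b-x$ can be converted into one with mean $b-x/K$ without knowing $x$:

- For exact signals, apply the affine map.
- For Gaussian signals, apply the affine map and add independent noise to restore the variance.
- For Bernoulli signals, keep the signal with probability $1/K$, and otherwise draw from Bernoulli$(b)$.
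- For Poisson signals, thin by $1/K$ and add an independent Poisson$(b-b/K)$ variable.

Call $\varphi(x)=E[1-\beta^\tau\mid X=x]$ the *profile* of a randomized stopping rule $\tau$. By the conversion above, if $\varphi$ is a profile, then so is $\varphi(\cdot/K)$.

Put $H=b-G\in[0,1]$. Theorem 1, with a known arm $b-y$, gives
$$E(y-H)^+=\max_\varphi E[(y-X)\varphi(X)],$$
$$r(b-y)=\min_\varphi E\big[(y-X)(\mathbf 1\{X<y\}-\varphi(X))\big].$$
The profile of $\tau(b-y)$ attains both, and it has $E\varphi(X)=P(H<y)$.

For $K\ge1/x_0$, the density of $X/K$ is at most $CK^\alpha g$ everywhere, and at least $cK^\alpha g$ on $(0,x_0/K]$. The integrand in the formula for $r$ is nonnegative. Using the profile $\varphi(\cdot/K)$ therefore gives
$$r(b-Ky)\le CK^{\alpha+1}r(b-y)\qquad(K\ge1/x_0).\tag{7}$$

*Quantiles of $H$.* Let
$$\psi(x)=b-\Phi^{-1}(1-x),\qquad s=E\min_{i\le k}H_i=E\min_{i\le k}X_i+\rho(k).$$
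We show that
$$\psi(x)\le Cs\,(kx)^{1/\alpha}\qquad(1/k\le x<1).\tag{8}$$

Put $y=2s$ and $w=P(H<y)$. Markov's inequality and a union bound give $w\ge1/(2k)$. The optimal profile at $y$ satisfies $E\varphi(X)=w$ and $E[X\varphi(X)]\le yw$. Hence $E[\varphi(X);X\le2y]\ge w/2$.

For $1/x_0\le K\le x_0/(2y)$, the density bounds now give
$$E\varphi(X/K)\ge cK^\alpha w,\qquad E[X\varphi(X/K)]\le CK^{\alpha+1}yw .$$
Take $y'=C'Ky$, with $C'\ge2/x_0$ a sufficiently large constant. Then
$$y'P(H<y')\ge E(y'-H)^+\ge c\,y'K^\alpha w.$$
If instead $K>x_0/(2y)$, then $y'>1$ and $P(H<y')=1$. So $P(H<C'Ky)\ge\min\{1,cK^\alpha/k\}$ for all $K\ge1/x_0$. Choosing $K$ to be a large constant multiple of $(kx)^{1/\alpha}$ proves (8).

*Growth of $D$.* We next show that
$$D(1-x)\le C(kx)^{1+1/\alpha}\rho(k)/k\qquad(1/k\le x<1).\tag{9}$$
Put $\varepsilon=k^{-1/\alpha}$. The tail assumption gives $E\min_{i\le k}X_i\le C\varepsilon$. If $\rho(k)\ge\varepsilon$, then $s\le C\rho(k)$, and (9) follows from (8) and $D(1-x)\le x\psi(x)$.

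Suppose that $\rho(k)<\varepsilon$. Then (8) gives $\psi(x)\le C\varepsilon(kx)^{1/\alpha}$. Since $D\ge0$, we also have
$$x\psi(x)\ge\int_{1-x}^1(b-F^{-1})\ge cx^{1+1/\alpha},$$
so $\psi(x)\ge c\varepsilon$.

Fix a sufficiently small constant $\gamma>0$. Every $y\in[\gamma\varepsilon,2\gamma\varepsilon]$ then satisfies $\psi(x)/y\ge1/x_0$. The minimum of $k-1$ copies of $X$ falls in this interval with probability at least $c$. So some $y$ in the interval has $r(b-y)\le C\Lambda/k$.

Integrating the convexity bound $\Phi^k-F^k\ge kF^{k-1}(\Phi-F)$ by parts shows that $\Lambda\le\rho(k)$. By (3), $D(1-x)\le r(b-\psi(x))$. Applying (7) with $K=\psi(x)/y$ now proves (9).

*Conclusion.* By (3) and $k'\le k$,
$$\rho(k')\le k(k-1)\int_0^1D(1-x)(1-x)^{k'-2}dx.$$
For $x\le1/k$ we have $(1-x)^{k'-2}\le4(1-x)^{k-2}$, so this range contributes at most $4\rho(k)$. Elsewhere $(1-x)^{k'-2}\le e^{1-kx/2}$. By (9), the remaining range contributes at most $C\rho(k)\int_1^\infty z^{1+1/\alpha}e^{-z/2}dz$. □

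**Theorem 9.** *Assume (D1) and (D2). Suppose the feedback is standard, and $F$ is $\kappa$-regular for some $\kappa$ and has a power-law upper tail. Run Rewind with the Gittins rule and $d=\lfloor k/2\rfloor$. For all $k\ge2$, $L\ge2$ and $T\ge L$,*
$$c_F\,\rho(k)\le R_T^*\le R_T(\mathrm{Rewind})\le C_F\,\rho(k),$$
*where the positive constants depend only on $F$.*

*Proof.* Combine Theorem 5, Theorem 6 and Lemma 8. □

The hypotheses on $F$ hold for every Beta prior with both parameters at least 1. They also hold for every density bounded above and away from zero on an interval of support.

For example, take the deterministic model. Then $c_0=\mu^*$, where $\mu^*$ solves $\mu^*-E\mu=(L-1)E(\mu-\mu^*)^+$. This is the threshold of [3]. All later indices equal $\min(\mu^*,\mu)$, so $\Phi=\beta F$ below $\mu^*$ and $\Phi=1$ from $\mu^*$ on. For uniform payoffs, $\mu^*=1/(1+\sqrt p)$, and (1) becomes
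$$\rho(k)=\frac{k\sqrt p-1+(1-\sqrt p)^k}{(k+1)(1+\sqrt p)}=\Theta(\min\{kp,\sqrt p\}).$$
Letting $k\to\infty$ recovers the value $(\sqrt p-p)/(1-p)$ found in [3].

## 5 Limits of the comparison

For arbitrary feedback, the factor multiplying $\rho(k)$ in Corollary 7 cannot be removed, even with uniform payoffs.

**Proposition 10.** *Take uniform payoffs and independent geometric lifetimes with $L=k^3$. There is a form of feedback such that, as $k\to\infty$, $\log(1/\rho(k))=\Theta(k)$ and $R_T^*=\Omega(k\rho(k))$, uniformly in $T$.*

*Proof.* Call an arm *low* if $\mu\le1/2$. Let $Y_0$ reveal $\mu$ when $\mu>1/2$, and otherwise reveal only that the arm is low. Let $Y_1=\mu$.

A classical learner needs to incur regret only when all arms are low. It can then try each arm once, and it cannot avoid an expected regret of at least $1/12$ on the first step. Hence
$$2^{-k}p/12\le\rho(k)\le2^{-k}kp=2^{-k}/k^2 .$$

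Fix a mortal algorithm. Let $B_t$ be the event that all arms alive at $t$ are low, and let $N_t$ be the number of living arms pulled before $t$. Let $B_t'\subseteq B_t$ be the event that, in addition, all of those $N_t$ arms have payoff at most $\frac12-\frac1{2k}$. This event is observable, and $P(B_t')\ge2^{-k}(1-1/k)^k\ge2^{-k}/4$.

Given any history in $B_t'\cap\{N_t\le k/2\}$, the untried payoffs are independent and uniform on $[0,\frac12]$. With probability bounded away from zero, the chosen arm has payoff at most $\frac12-\frac1{2k}$ while another arm has payoff above $\frac12-\frac1{4k}$. So the conditional regret is $\Omega(1/k)$. By Markov's inequality,
$$2^{-k}/4\le O(k)\,E\Delta_t+\frac2k\,E[N_t;B_t].\tag{10}$$

Let $\pi_s$ be the probability that step $s$ is the first pull of a low arm. Such an arm has payoff at most $1/8$ with conditional probability $1/4$. The regret is then at least $1/8$ unless $M_s\le1/4$. Thus $\pi_s\le32E\Delta_s+4^{1-k}$.

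Given everything up to step $s$, the probability that this arm survives $j$ more steps and $B_{s+j}$ holds is at most $\beta^j((1+\beta^j)/2)^{k-1}$. These bounds, summed over $j\ge1$, total at most
$$L\int_0^1\Big(\frac{1+v}2\Big)^{k-1}dv\le\frac{2L}k.$$
Averaging (10) over $t$ therefore gives $2^{-k}/4\le O(k)R_T+16k4^{-k}$. Hence $R_T=\Omega(2^{-k}/k)$. □

Some shape condition is also necessary in Theorem 5. If good arms are rare and the others are all alike, staggered births make exploration almost free.

**Proposition 11.** *Let $k=L\ge2$, $Y_1=\mu$, and $\mu\sim\text{Bernoulli}(\varepsilon)$, with $Y_0$ empty. Replace one arm after each step, in cyclic order. Then (D1) and (D2) hold, but $\limsup_{T\to\infty}R_T^*/\rho(k)\to0$ as $\varepsilon\to0$.*

*Proof.* The two conditions are immediate. Pull an arm known to have payoff 1 if there is one, and otherwise pull the newest arm.

At a step $t>k$, positive regret requires a living arm of payoff 1 that was passed over at birth in favor of another such arm. Both are among the $2k$ most recent arms, so $E\Delta_t\le2k^2\varepsilon^2$. The first step of the classical problem gives $\rho(k)\ge p\,\varepsilon(1-\varepsilon)$. □

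## 6 Related work

The model is due to Chakrabarti et al. [3]. Two of their ideas are used here: restarting a classical algorithm after a fraction of the arms has died, and simulating one form of feedback from another. Index policies for an unlimited supply of arms were studied earlier by Banks and Sundaram [1].

The closest reduction we know is that of Jia et al. [9]. They convert batched algorithms into policies for a multiple-play model with short-lived arms and a prior density bounded above and below. Their conversion carries an additive term for the changing benchmark, and their bounds compare polynomial rates. Our bounds are purely multiplicative and run in both directions. Tracà, Rudin and Yan [14] give upper bounds for dying arms that depend on the realized gaps. Zheng, Xu and Yang [17] treat arms that arrive and never leave.

For classes of restless bandits, Guha, Munagala and Shi [8] approximate the optimal reward within a constant factor. Such a guarantee does not control regret when the optimal regret is small. Sellke and Valiant [13] compare Thompson sampling multiplicatively with the optimal policy, counting mistakes on a fixed set of arms. Estimates of classical Bayes regret, such as those of Lai [10] and Bayati et al. [2], carry over to mortal arms whenever Theorem 9 applies.

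Formula (1) is a form of Whittle's value formula [16], and the running minimum of the index is Weber's prevailing charge [15]. Lemma 4 is a one-sided analogue of Glaeser's inequality [7]. Its first step is a standard comparison with a log-concave tail, as in Pinelis [12]. Niño-Mora [11] surveys index policies for restless bandits.

## 7 Conclusions

For standard rewards and regular priors with a power-law upper tail, mortality satisfying (D1) and (D2) costs the same as discounting, up to a factor depending only on the prior. The Gittins rule attains this regret when its counters are reset once per lifetime or after half as many deaths as there are arms. The upper bound needs no assumption on the prior or the feedback.

We have not optimized the constants, and we do not treat budgeted death, in which deaths depend on the pulls. For arbitrary feedback, Proposition 10 shows that $\rho(k)$ does not determine the optimal regret up to a constant factor. Whether some index algorithm is within an absolute constant of optimal in that generality remains open.
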